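# A Short Proof of the Error Bound for Value-Directed Sampling in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bound of Poupart, Ortiz and Boutilier on the value lost when an optimal POMDP policy is implemented with a particle filter. Their bound assumes that every sample separates one α-vector from its competitors. For a fixed sample size, we show by exchanging particles one at a time that this assumption forces the loss to be zero. The proof needs no concentration inequality, no propagation of optimal vectors, and no accounting of mistakes. A second short argument recovers their bound for dynamic sampling and remains valid, with one extra term, when separation can fail.

## 1 Introduction

An agent that has solved a partially observable Markov decision process (POMDP) must still track its belief state in order to act. A particle filter makes this cheaper, but may lead the agent to the wrong action. Poupart, Ortiz and Boutilier [9] bounded the resulting loss $E$ in expected value. Their main result [9, Theorem 4] says that if the sample at every stage passes a separation test with confidence parameter $\delta$, then

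$$E\le \frac{h\beta\delta}{1-\beta+\beta\delta}. \tag{1}$$

Here $\beta$ is the discount factor and $h$ bounds the loss from arbitrary behavior. They state the same bound for samples drawn in batches [9, Theorem 6], building on work of Ortiz and Kaelbling [7].

Their proof has three parts. Simultaneous Hoeffding bounds control the chance of a mistake at one stage. A structural fact, stated without proof, keeps the exact and approximate beliefs on the same α-vector until the first mistake. A sum over the time of that mistake then gives (1). Later analyses of particle beliefs, such as those of Doshi and Gmytrasiewicz [1] and Lim et al. [6], concern approximate planning and give different bounds. We know of no other proof of (1).

Our proof uses none of these three parts. Every tuple of states in the support of the true belief is a possible particle set, and the separation margin is too wide for a single particle to cross. So if separation always holds, all possible particle sets select the same vector, and it is the correct one. Passing between two inputs one coordinate at a time is a familiar device, used for example by Fischer, Lynch and Paterson [2]. Our contribution is its application here.

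This proof also shows that the separation assumption is very strong when the sample size is fixed. We therefore prove, separately, a form of (1) that makes no such assumption and includes dynamic sampling. That argument keeps the outline of [9], but reduces its three parts to a pairwise comparison, one identity and one recursive inequality.

Section 2 fixes notation. Sections 3.1–3.3 prove the main theorem, and Section 3.4 proves the general bound. Section 4 gives an example showing that (1) cannot be read as a conditional expectation, and Section 5 concludes.

## 2 POMDPs and Belief State Monitoring

### 2.1 Solving POMDPs

The sets of states, actions and observations are finite. State $s$ has reward $R(s)$, and rewards are discounted by $\beta\in(0,1)$. Belief states are row vectors. As in [9], the optimal infinite-horizon value function is assumed to be

$$V(b)=\max_{\alpha\in\aleph} b\alpha ,$$

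where $\aleph$ is finite and each $\alpha\in\aleph$ is the value vector of a conditional plan with first action $A(\alpha)$. We call $\alpha$ *maximal* at $b$ if $b\alpha=V(b)$, and write $ma(b)$ for a maximal vector, with ties broken by any fixed rule.

Let $R_\alpha=\max_s\alpha(s)-\min_s\alpha(s)$. We take $|\aleph|\ge2$, since otherwise there is no choice to make. Let $h$ bound the loss, relative to $V$, of any policy started at any reachable belief state. One may always take $h=(\max R-\min R)/(1-\beta)$.

### 2.2 Belief State Monitoring

Let $P_{a,o}(s,s')$ be the probability that action $a$ in state $s$ produces state $s'$ and observation $o$. The Bayesian update $T(b,a,o)$ is the normalization of $bP_{a,o}$, defined when this vector is nonzero. Starting from $b^0$, the true beliefs are $b^{t+1}=T(b^t,a^t,o^{t+1})$.

*Exact monitoring* takes action $A(ma(b^t))$ at each stage, and is optimal. The *error* $E$ of an agent is $V(b^0)$ minus its expected discounted reward.

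## 3 Particle Filtering for POMDPs

### 3.1 The Filtering Method

We use the filter with evidence integration of [9, Section 3.2]. It starts with $\tilde b^0=b^0$ and repeats two steps:

(a) Select $ma(\tilde b^t)$, execute its action $a^t$, and observe $o^{t+1}$.

(b) Draw $N$ independent particles from $T(\tilde b^t,a^t,o^{t+1})$, and let $\tilde b^{t+1}$ be their empirical distribution.

The particles are generated from past actions, observations and private randomness. Hence $b^t$ remains the distribution of the hidden state when we also condition on the particles drawn so far.

For $0<\delta<1$, put

$$c=c(N,\delta)=\sqrt{\frac{\ln(|\aleph|/\delta)}{2N}} .$$

A sample with empirical distribution $\tilde b$ *separates* $\alpha$ if

$$\tilde b(\alpha-\gamma)\ge c\,(R_\alpha+R_\gamma)\qquad\text{for all }\gamma\in\aleph\setminus\{\alpha\}. \tag{2}$$

This is the condition $\tau=0$ of [9], whose simultaneous precisions are $\varepsilon_\alpha=cR_\alpha$. With the sample size $N(\varepsilon,\delta)$ prescribed there, a lead of $2\varepsilon$ implies (2).

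If $\aleph$ contains several constant vectors, we ignore all but the largest and leave $c$ unchanged. This affects neither the selection nor the test. The right side of (2) is then positive, so a separated vector is the unique maximal vector at $\tilde b$.

A stage $t\ge1$ *succeeds* if its update is defined and its sample separates a vector. Otherwise it *fails*. The hypothesis of [9, Theorem 4] is that every stage succeeds. We require this only with probability one.

### 3.2 One-Stage Analysis

Let $X$ be a nonempty set of states, and suppose that every tuple in $X^N$ separates some vector. Consider two tuples that differ in one particle, and suppose they separate different vectors $\alpha$ and $\gamma$. By (2), their averages of $\alpha-\gamma$ differ by at least $2c(R_\alpha+R_\gamma)$. But changing one particle moves this average by at most $(R_\alpha+R_\gamma)/N$. This is a contradiction, because

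$$2Nc=\sqrt{2N\ln(|\aleph|/\delta)}>\sqrt{2\ln 2}>1 .$$

Any two tuples are joined by a sequence of one-particle changes, so all tuples separate the same vector $\alpha$. The constant tuples $(s,\dots,s)$ show that $\alpha(s)>\gamma(s)$ for all $s\in X$ and $\gamma\ne\alpha$. Averaging over $s$ proves the following.

**Fact 1** *If every tuple in $X^N$ separates a vector, then they all separate the same vector. It is the unique maximal vector at every belief supported in $X$.*

### 3.3 Multi-stage Analysis

Suppose that every stage succeeds with probability one, and let $X^t$ be the support of $b^t$. We show by induction on $t\ge1$ that, given any observations $o^1,\dots,o^t$ of positive probability:

(i) the particle tuples of positive probability at stage $t$ are exactly those in $(X^t)^N$;

(ii) each of them selects $ma(b^t)$.

By (ii) at earlier stages, the observations determine the earlier actions, so they determine $b^t$ and $X^t$. At any stage, (i) and the hypothesis allow us to apply Fact 1, which gives (ii). It remains to prove (i).

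At $t=1$, (i) holds because the particles are drawn from $b^1$. Now assume (i) and (ii) through stage $t$. Every tuple gives the same action $a^t$, so $o^{t+1}$ is independent of the tuple, given the earlier observations. Thus every tuple in $(X^t)^N$ remains possible after $o^{t+1}$ is observed.

Call $s$ a *parent* of $s'$ if $P_{a^t,o^{t+1}}(s,s')>0$. By Bayes' rule, $X^{t+1}$ is the set of states with a parent in $X^t$. Every new particle therefore lies in $X^{t+1}$. Conversely, take any tuple in $(X^{t+1})^N$ and choose a parent in $X^t$ for each entry. The tuple of parents has positive probability at stage $t$, and from it step (b) draws the given tuple with positive probability. This completes the induction, and (ii) gives our main result.

**Theorem 2** *Suppose $N$ particles are drawn at each stage, and every stage succeeds with probability one. Then the filter almost surely takes the same actions as exact monitoring. Hence $E=0$, and in particular (1) holds.*

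This proves [9, Theorem 4], for every sample size $N$.

### 3.4 Dynamic Sample Generation

We now allow particles to be drawn in batches, and allow stages to fail. Before sampling at a stage, fix cumulative sample sizes $n_1<n_2<\cdots$ and positive numbers $\delta_j$ with $\sum_j\delta_j\le\delta$. The schedule may be finite or infinite. A single batch gives the filter of Section 3.1.

After batch $j$, test (2) is applied to the first $n_j$ particles with $c_j=c(n_j,\delta_j)$. The agent may use any stopping rule, and selects $ma(\tilde b)$ for its final empirical distribution $\tilde b$. The stage *succeeds* if the update is defined, sampling stops, and the selected vector was separated after some batch.

We first bound the chance of separating a wrong vector. Let $q$ be the distribution being sampled, and fix $\gamma$ maximal at $q$. Regard the particles as the beginning of an infinite independent sequence. Hoeffding's inequality [3] says that the average of $n$ independent copies of a variable with range at most $r>0$ exceeds its mean by $cr$ or more with probability at most $e^{-2nc^2}$.

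For $\alpha\ne\gamma$, the function $\alpha-\gamma$ has nonpositive mean under $q$ and range at most $R_\alpha+R_\gamma$. So the first $n_j$ particles separate $\alpha$ with probability at most $e^{-2n_jc_j^2}=\delta_j/|\aleph|$. Summing over $\alpha$ and $j$ gives:

**Fact 3** *Fix any vector $\gamma$ maximal at the sampled distribution. The probability that some other vector is separated during the stage is at most $\delta$.*

Next we find a $\gamma$ that is also maximal at the true belief. Extend $V(x)=\max_\alpha x\alpha$ to all nonnegative vectors $x$. Since the plan of $\alpha$ begins with $a=A(\alpha)$, Bellman's equation gives

$$x\alpha\le xR+\beta\sum_o V(xP_{a,o})\le V(x). \tag{3}$$

Suppose $\alpha$ is maximal at both $b$ and $\tilde b$. Then it is maximal at $b+\tilde b$, and (3) is an equality at all three points. Adding the first two equalities and subtracting the third leaves

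$$\sum_o\Big[V(bP_{a,o})+V(\tilde bP_{a,o})-V\big((b+\tilde b)P_{a,o}\big)\Big]=0 .$$

Let $\gamma_o$ be maximal at $(b+\tilde b)P_{a,o}$. The term for $o$ is the sum of the two nonnegative gaps $V(bP_{a,o})-bP_{a,o}\gamma_o$ and $V(\tilde bP_{a,o})-\tilde bP_{a,o}\gamma_o$. All these gaps must vanish.

**Fact 4** *If $\alpha$ is maximal at $b$ and $\tilde b$, and $a=A(\alpha)$, then for each $o$ some $\gamma_o\in\aleph$ is maximal at both $bP_{a,o}$ and $\tilde bP_{a,o}$.*

For the purpose of analysis, consider an agent that switches permanently to exact monitoring at the first failed stage, before acting there. A *history* records its actions, observations and particles up to the selection at some stage $t$. The *loss* of a history is $V(b^t)$ minus the conditional expected reward from stage $t$ on, discounted to stage $t$.

Call a history *good* if no stage has failed and the vector just selected is maximal at $b^t$. Let $L\in[0,h]$ be the supremum of the losses of good histories. At a good history, (3) is an equality at $b^t$, so the loss is $\beta$ times the expected loss one stage later. Fix the next observation $o$, and take $\gamma_o$ from Fact 4 applied to $b^t$ and $\tilde b^t$. There are three possibilities for the next stage:

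- It fails. Exact monitoring takes over, and the loss is $0$.
- It succeeds and selects $\gamma_o$. The new history is good, and the loss is at most $L$.
- It succeeds and selects another vector. This has probability at most $\delta$ by Fact 3, and the loss is at most $h$.

Since $0\le L\le h$, we obtain

$$L\le\beta\big((1-\delta)L+\delta h\big),\qquad\text{that is,}\qquad L\le\frac{h\beta\delta}{1-\beta+\beta\delta}.$$

The initial history is good, so this agent has error at most $L$. Replacing exact monitoring by arbitrary behavior at the first failure costs at most $h$ more, discounted from that stage. This proves:

**Theorem 5** *Use either fixed or dynamic sampling. Let $U$ be the first failed stage, with $\beta^U=0$ if there is none. Whatever the agent does from stage $U$ on,*

$$E\le\frac{h\beta\delta}{1-\beta+\beta\delta}+h\,\mathbb E\big[\beta^U\big].$$

*The last term can be omitted if every stage succeeds with probability one, or if the agent monitors exactly from stage $U$ on.*

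The case in which every stage succeeds gives [9, Theorem 6]. It also proves [9, Theorem 4] again, independently of Theorem 2.

## 4 An Example

One might hope to allow failures and still have (1) *conditional on* the event that none occurs. This is false.

Take $\beta=1/2$, a single observation, and actions $1$ and $2$. There is one state for each pair consisting of a label $x\in\{1,2\}$ and a reward $r\in\{0,1\}$. There is also a separate start state, with $x=r=1$. After action $i$, the next reward is $\mathbf 1[x=i]$. The next label is always $1$, except from the start state, where it is $1$ with probability $p>1/2$.

From any belief it is optimal to use action $1$ after the first step. Hence $\aleph=\{\alpha_1,\alpha_2\}$, where

$$\alpha_i(s)=r+\tfrac12\mathbf 1[x=i]+\tfrac14\Pr(\text{next label is }1\mid s)+\tfrac14 .$$

Both vectors have range $3/2$, and $\alpha_1-\alpha_2=\pm1/2$ according to the label. For $N\ge13$, set $\delta=2e^{-N/18}$, so that $c=1/6$. A sample then separates a vector exactly when all its labels agree. Only stage $1$ can fail.

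Choose $p$ with $p/(1-p)=2^{1/N}$. Conditional on success at stage $1$, the agent takes action $2$ there with probability $1/3$, independently of the true label. Its conditional error is $(2p-1)/12$, which is asymptotic to $(\ln2)/(24N)$. With $h=2$, the right side of (1) is at most $4e^{-N/18}$, which is smaller for large $N$.

## 5 Concluding Remarks

For a fixed sample size, the multi-stage bound of [9] follows from the supports of the beliefs and the width of the margin alone. The proof that the filter agrees with exact monitoring never uses the optimality of $\aleph$, so this agreement also holds for approximate value functions given by finitely many vectors.

The proof also shows what the hypothesis demands: at each belief reached after the start, one vector must be best in every state of the support. Where this does not hold, Theorem 5 still applies. Its proof does require an exact value function, and it charges the full loss $h$ at the first failure. Weakening either feature, perhaps with the switch sets of [8], remains a natural direction.

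**Acknowledgements:** The filter, the separation test and the bound (1) are due to [9]. The division of $\delta$ among batches follows [7, 9], and [9] also mentions working with differences between pairs of vectors. Fact 4 is a one-step form of [9, Fact 1] that allows ties. It is a version of the principle of optimality, which also underlies the partitions and plan graphs of [4, 10] and is used in [8]. The recursion for $L$ is the usual contraction argument of discounted dynamic programming, and evidence integration in particle filters appears in [5].
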